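# Chaotic quantum scramblers can have classical decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information scrambled by a Clifford circuit with few $T$ gates can be recovered by a Clifford decoder, and quantum chaos has been proposed as the property that puts an end to such classical decoders [1]. We show that chaos can leave them intact and only make them hard to find. Let $g$ be the number of radiation qubits collected in excess of the size of the diary. We construct $n$-qubit scramblers that cannot be told from Haar random with $k$ queries to $U,U^\dagger,U^*,U^T$, and that with high probability have an exact Clifford decoder once $g$ reaches $O(\log k)$. No postselection is used. Conversely, for $k\le4^n$, every ensemble this close to Haar random needs $g\ge\frac14\log(k/n)-O(1)$, even for adaptive stabilizer decoders. If quantum-secure one-way functions exist, then for any prescribed partition with $g=\omega(\log n)$ there are strong pseudorandom unitaries for which almost every key gives an exact polynomial-time Clifford decoder. Learning a good Clifford decoder, when one exists, takes $\mathrm{poly}(n,2^g)$ queries, and $2^{\Omega(g)}$ can be necessary. Finally, random Clifford circuits doped with a suitable constant-size gate reach the Haar value of the eight-point out-of-time-order correlator while remaining decodable at $g=(1/2+\delta)n$.

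## I. Introduction

A diary thrown into an old black hole can be recovered from slightly more qubits of radiation than it contains [2]. The general recovery procedure runs a conjugate copy of the black-hole dynamics, a number of times exponential in the size of the diary [3]. The decoder thus appears to be at least as complex as the scrambler.

Leone, Oliviero, Lloyd and Hamma found an exception [1]. A Clifford scrambler doped with fewer than $n$ $T$ gates admits a Clifford decoder, which can be learned from queries. They argued that this possibility ends at the onset of quantum chaos, and proposed the loss of a classical representation as the meaning of chaos. Their theorems establish the positive half of this picture. The negative half is inferred from the point at which their bounds become trivial.

Does chaos really rule out a classical decoder? In this paper we show that it does not. A scrambler can pass every efficient test of Haar randomness, including tests that reverse time, and still be undone exactly by a Clifford circuit, a measurement and a Pauli correction. The price is a few extra qubits of radiation, and we determine their number up to a constant factor. What chaos does prevent is learning the decoder.

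Section II gives an overview and Sec. III discusses earlier work. The main results are stated in Sec. IV, and the constructions are presented in Sec. V. The longer proofs are in the Appendices.

## II. Overview of the problem and results

Let $A$ be the diary and $D$ the collected radiation. Our central quantity is the *overhead*
$$g:=|D|-|A|.$$
A constant overhead suffices for an unrestricted decoder [2]. The Clifford decoder of Ref. [1] needs $g\simeq t/2$ for $t$ $T$ gates.

Our main family of scramblers, denoted $\mathcal E_m$, is
$$U=V_2WV_1,\qquad W=\sum_{y\in\{0,1\}^m}|\pi(y)\rangle\langle y|\otimes P_y. \tag{1}$$
Here $V_1,V_2$ are $n$-qubit Clifford operators and $\pi$ is a permutation. Each $P_y$ belongs to the Pauli group on $n-m$ qubits, including the phases $\pm1,\pm i$. All choices are uniform and independent.

The operator $W$ is a combination of only $4^m$ Pauli strings. An observer who knows them can treat $W$ as an error and correct it with $O(m)$ syndrome bits. An observer who does not know them meets a fresh random string at each query, until two queries share a value of $y$. Randomness therefore grows exponentially in $m$, while the cost of decoding grows linearly.

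We treat three notions of chaos.

| The ensemble agrees with Haar for | Achievable overhead | Necessary overhead |
|---|---|---|
| all experiments with $k\le4^n$ queries | $O(\log k)$, if available | $\frac14\log(k/n)-O(1)$ |
| all polynomial-time experiments | any $\omega(\log n)$, given one-way functions | more than $O(\log n)$ |
| fourth moments of Pauli correlators | $(1/2+\delta)n$ | $n/2-O(1)$ |

The first lower bound holds for all adaptive stabilizer decoders. The other two hold for the Clifford decoders of Definition 1. Our examples are not random $T$-doped circuits, and we do not determine the threshold for that particular ensemble.

## III. Review of previous results

Yoshida gave a deterministic Clifford decoder for Clifford scramblers [4]. Reference [1] reached doped circuits by using the Pauli operators that the scrambler maps exactly to Pauli operators. The same structure underlies a recent decoder of complexity $O(n^2/\log n+\nu4^\nu)$ for stabilizer nullity $\nu$ [5]. Typical doped circuits can now be learned efficiently at much larger doping than in Ref. [1], using Bell sampling [6]. All these methods use structure that queries can detect, so they do not apply to pseudorandom scramblers.

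Unitary $k$-designs can be built with a number of non-Clifford gates independent of $n$ [7]. Bittel and Leone obtain security against $k$ adaptive forward queries from a non-Clifford seed on $\Theta(k)$ qubits. They also show that $\Omega(\min\{k,n\})$ non-Clifford gates are needed [8]. Their ensemble can be decoded with overhead $O(k)$, which is meaningful only for $k=O(n)$. Theorem 1 improves this exponentially and allows all four types of query.

Equation (1) is a sparse version of the permutation–phase–Clifford ensembles of Refs. [9, 10]. Its analysis adapts the path-recording method of Ma and Huang [10], which was extended to conjugate and transposed queries in Ref. [11]. States of low magic that look random appear in Ref. [12]. Pseudorandom codes [13] share our aim of combining a random appearance with keyed decoding.

Our decoding step is a form of hashing [14]. For weakly doped circuits we use a Lindeberg replacement, as Ref. [15] does for random Pauli Hamiltonians, and a standard coupling of Dyson Brownian motions [16].

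## IV. Recovering quantum information from a chaotic scrambler

### A. Decoders and chaos

The scrambler $U$ maps $AB$ to $CD$, with $n=|A|+|B|=|C|+|D|$. We write $d=2^n$ and $d_X=2^{|X|}$, and assume $|A|\ge1$ and $g\ge0$. The symbol $|XX'\rangle$ denotes an EPR state.

Bob holds the part $DB'$ of $U_{AB}|RA\rangle|BB'\rangle$. A decoder is a channel from $DB'$ to a register $R'$, and its fidelity $\mathcal F$ is the squared overlap of the output with $|RR'\rangle$. Guessing gives $\mathcal F=d_A^{-2}$.

Let $\mathbb P(X)$ be the Pauli group on $X$ modulo phases, regarded as a vector space over $\mathbb F_2$. We write $[P]_D$ for the part of $P$ on $D$, and $P(U)=U^\dagger PU$.

**Definition 1.** A *Clifford decoder* appends $|A'R'\rangle$ and applies a Clifford operator $V^*:A'B'\to C'D'$. It then measures $DD'$ in the Bell basis, obtaining $u\in\mathbb P(D)$, and applies to $R'$ a Pauli correction $\hat P(u)$ computed classically.

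A *stabilizer decoder* is any finite protocol made of stabilizer ancillas, Clifford gates, Pauli measurements and discarding, with unlimited classical computation and adaptivity.

The Clifford decoder is the circuit of Ref. [1], with postselection replaced by feedback as in Ref. [4]. Decoders may depend arbitrarily on $U$.

**Definition 2** ([11]). An ensemble is a *strong $(k,\varepsilon)$-design* if every algorithm making $k$ adaptive queries to $U,U^\dagger,U^*,U^T$ accepts it with probability within $\varepsilon$ of the Haar value.

A keyed, efficiently implementable ensemble is a *strong pseudorandom unitary* (PRU) if this difference is negligible for all polynomial-time algorithms.

### B. Main result

> **Main claim:** Let $n$ be large, $|A|\le n/2$ and $n^2\le k\le2^{n/20}$. The least overhead at which half the members of a strong $(k,1/3)$-design can have stabilizer decoders with $\mathcal F\ge1/2$ is $\Theta(\log k)$. Exact Clifford decoders attain this order.

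The claim follows from the next two theorems, taking $m=3\log k+O(1)$ and $g=2m+1$ in the first.

**Theorem 1.** Let $1\le m\le n$. For every $k$, the ensemble $\mathcal E_m$ is a strong $(k,\varepsilon)$-design with
$$\varepsilon=O\big(k^{3/2}\,2^{-m/2}\big).$$
For each fixed partition, $U\sim\mathcal E_m$ has a Clifford decoder with $\mathcal F=1$ with probability at least $1-4^{2m-g}$. Its correction can be computed from the description of $U$ in time $\mathrm{poly}(n,2^m)$.

**Theorem 2 (Converse).** There is a constant $c_0$ with the following property. Let $0<\eta\le1$ and suppose that
$$k:=\big\lceil c_0\,n\,16^g\eta^{-4}\big\rceil\le d^2.$$
If a member of an ensemble has, with probability at least $1/2$, a stabilizer decoder with $\mathcal F\ge d_A^{-2}+\eta$, then the ensemble is not a strong $(k,1/3)$-design.

*Remark T1.—* The ensemble $\mathcal E_m$ does not depend on the partition, and its overhead does not depend on the size of the diary.

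*Remark T2.—* Each member of $\mathcal E_m$ is a combination of $4^m$ Clifford operators. Its out-of-time-order correlators (OTOCs) of any fixed order can therefore be computed classically in time $\mathrm{poly}(n,2^m)$.

When $m=\omega(\log n)$, the tables in Eq. (1) are too large to store or search. A trapdoor removes both problems.

**Theorem 3 (Trapdoor scramblers).** Assume that quantum-secure one-way functions exist, and fix an efficiently specified sequence of partitions with $g=\omega(\log n)$. There is a strong PRU for which all but a fraction $2^{-g}$ of the keys give a Clifford decoder with $\mathcal F=1$. Given the key, the decoder runs in time $\mathrm{poly}(n)$, including its classical part.

If instead $g=O(\log n)$, then no strong PRU has Clifford decoders with $\mathcal F\ge1/2$ for half of its keys.

The overhead also governs learning, with no assumption on the doping.

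**Corollary 1.**

1. If an unknown $U$ has a Clifford decoder with $\mathcal F>1/2$, then one within $\varepsilon$ of optimal can be learned with high probability from $\mathrm{poly}(n,2^g,1/\varepsilon)$ forward queries, without access to $C$.
2. Let $g\ge3$ and $U\sim\mathcal E_{\lfloor g/3\rfloor}$. A learner that makes $k\ge1$ queries and outputs a classical description of any decoder has average fidelity at most $d_A^{-2}+O(k^{3/2}2^{-g/6})$.
3. For the PRU of Theorem 3, a polynomial-time learner that outputs a decoding circuit has average fidelity at most $d_A^{-2}+\mathrm{negl}(n)$.

*Remark T3.—* Item 1 bounds queries only, not time. In items 2 and 3, an exact Clifford decoder exists with probability $1-2^{-\Omega(g)}$.

## V. The constructions

### A. Technical preliminaries

Clifford decoding reduces to a classical guessing problem.

**Lemma 1.** Expand $UV^\dagger=\sum_Ew_EE$ in Pauli strings. Draw $E$ with probability $|w_E|^2$, draw $P_A\in\mathbb P(A)$ uniformly, and set $u=[E\,VP_AV^\dagger]_D$. Then $\mathcal F=\Pr[\hat P(u)=P_A]$.

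*Proof.* We have $|RA\rangle|A'R'\rangle=d_A^{-1}\sum_{P_A}P_A|AA'\rangle\otimes P_A^*|RR'\rangle$. After $U\otimes V^*$ the state is
$$d_A^{-1}\sum_{P_A,E}w_E\,\big(E\,VP_AV^\dagger\big)|CC'\rangle|DD'\rangle\otimes P_A^*|RR'\rangle .$$
The terms are mutually orthogonal products of Bell states. The measurement reads $u$. The correction produces $|RR'\rangle$ if $\hat P(u)=P_A$, and an orthogonal state otherwise. ∎

**Lemma 2.** Let $W=\sum_Ew_EE$ be unitary, let $S$ be a set of Pauli strings, and put $\mu=\sum_{E\notin S}|w_E|^2$. Let $U=V_2WV_1$ with independent uniform Clifford operators. Then there is a Clifford decoder with $V=V_2V_1$ and
$$\mathbb E\,(1-\mathcal F)\le\mu+|S|\,4^{-g}.$$
If $\mu=0$, it has $\mathcal F=1$ with probability at least $1-|S|^24^{-g}$.

*Proof.* By Lemma 1, $u=[V_2EV_1P_AV_1^\dagger V_2^\dagger]_D$. Bob returns any $P_A$ that explains $u$ together with some $E\in S$.

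Fix a string $E'$ and $P_A\ne\mathbb 1$. The string $E'V_1P_AV_1^\dagger$ is trivial with probability at most $1/(d^2-1)$. If it is nontrivial, conjugation by $V_2$ makes it trivial on $D$ with probability $(d_C^2-1)/(d^2-1)$. Hence
$$\Pr\Big[\exists P_A\ne\mathbb 1:\ [V_2E'V_1P_AV_1^\dagger V_2^\dagger]_D=\mathbb 1\Big]\le\frac{(d_A^2-1)d_C^2}{d^2-1}\le4^{-g}. \tag{2}$$
When the true string $E$ lies in $S$, Bob can err only if this event occurs for some $E'\in ES$. A union bound over $ES$ gives the first claim, and one over $SS$ gives the second. ∎

### B. Sparse scramblers and their trapdoor

The operator $W$ of Eq. (1) is supported on the $4^m$ strings
$$E_{y,z}=X^{y+\pi(y)}Z^z\otimes P_y,\qquad y,z\in\{0,1\}^m.$$
Lemma 2 therefore gives the decoding statement of Theorem 1. To compute the correction, Bob tries each string and solves a linear system for $P_A$. The design statement is proved in Appendix B.

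For Theorem 3 we hide $y$ in the syndrome. Set $m=\lfloor g/3\rfloor$ and first draw $V_1,V_2$. Let $\mathcal N\subset\mathbb P(D)$ be spanned by the strings $[VP_AV^\dagger]_D$, together with the strings $[V_2P'V_2^\dagger]_D$ for $P'$ supported on the first $m$ qubits. Its codimension is at least $2g-2m\ge3m$.

Choose a linear surjection $\ell:\mathbb P(D)\to\mathbb F_2^{3m}$ that vanishes on $\mathcal N$, and define
$$\sigma(P)=\ell\big([V_2(\mathbb 1\otimes P)V_2^\dagger]_D\big).$$
This map is onto. Indeed, $P''\mapsto\ell([V_2P''V_2^\dagger]_D)$ is onto and ignores the first $m$ qubits. Now take a permutation $h$ of $\{0,1\}^{3m}$, and draw each $P_y$ uniformly subject to
$$\sigma(P_y)=h(y,0^{2m}). \tag{3}$$

On outcome $u$, Bob proceeds as follows.

1. He computes $\ell(u)$, which equals $\sigma(P_y)$, and inverts $h$ to find $y$.
2. He computes $\pi(y)$ and $P_y$.
3. He solves the linear system $u=[V_2E_{y,z}V_1P_AV_1^\dagger V_2^\dagger]_D$ for $(z,P_A)$.

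Apply Eq. (2) to the $2^m$ strings $E'=Z^z\otimes\mathbb 1$. It shows that $P_A$ is always unique, except with probability $2^{m-2g}\le2^{-g}$ over $V_1,V_2$. Appendix D replaces the random tables by pseudorandom ones.

### C. Doped Clifford circuits

The phenomenon also occurs in the architecture of Ref. [1],
$$U_t=V_tGV_{t-1}\cdots V_1GV_0,$$
with independent uniform Clifford operators $V_j$ and a fixed doping gate $G$. Moving the Clifford operators to one side shows that $U_t$ has the distribution considered in Lemma 2. Here $W$ is a product of $t$ independent Clifford conjugates of $G$.

**Theorem 4 (Weak doping).** Let $k\ge2$ and $0<\varepsilon<1/2$. There are $t=\mathrm{poly}(k/\varepsilon)$ and an angle $\theta$, both independent of $n$, such that $U_t$ with the single-qubit gate $G=e^{i\theta Z}$ is a strong $(k,\varepsilon)$-design. For each partition with $g\ge c_1\log^2(k/\varepsilon)$, it has Clifford decoders of average fidelity at least $1-\varepsilon$. The constant $c_1$ is absolute.

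References [1, 17] diagnose chaos by a different criterion, which is sensitive to exponentially small quantities. It requires
$$\mathrm{OTOC}_8=d^{-1}\operatorname{tr}\big[P_1P_2(U)P_3P_4(U)P_1P_4(U)P_3P_2(U)\big]$$
to reach its Haar value at the scale $d^{-4}$. A companion diagnostic, which determines the stabilizer purity of the Choi state, is the fourth moment of
$$c_U(P,P')=d^{-1}\operatorname{tr}[P(U)P'].$$
Clifford decoders survive these criteria too.

**Theorem 5.** Fix $0<\delta<1/2$. There is a gate $G$ on a constant number of qubits such that, for large $n$ and a suitable $t=O(n)$, the following hold.

1. The averages of $\mathrm{OTOC}_8$ and $c_U(P,P')^4$ over $U_t$ are within $o(d^{-4})$ of their Haar values, for all nonidentity strings with $P_1\ne P_3$ and $P_2\ne P_4$.
2. For each partition with $g\ge(1/2+\delta)n$, there are Clifford decoders of average fidelity at least $1-2^{-\delta n}$.

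The constant $1/2$ is optimal. If an ensemble has $\mathbb E\,c_U(P,P')^4=O(d^{-4})$ uniformly over nonidentity strings, and half its members have Clifford decoders with $\mathcal F\ge1/2$, then $g\ge n/2-O(1)$.

## VI. Conclusions

The existence of a classical decoder and its learnability are separate properties. With $g$ spare qubits of radiation, a scrambler can conceal an exact Clifford decoder from $2^{\Omega(g)}$ queries. In the range of Theorem 2, it cannot conceal the presence of any good stabilizer decoder from $O(n16^g)$ queries. Under a standard cryptographic assumption, a model black hole can therefore look Haar random to every efficient observer, while the holder of a key recovers an extensive diary without using a non-Clifford gate.

Three questions remain open. The constant in $g=\Theta(\log k)$ is not determined. We do not know whether the learner of Corollary 1 can run in time $\mathrm{poly}(n,2^g)$. Finally, our scramblers use global Clifford operations, and it would be interesting to find the same effect for local Hamiltonians.

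## Appendix A: Notations and tools

Logarithms are in base two, and $\Phi$ is the projector onto an EPR state. We use the fact that the Clifford group is a unitary 2-design, and the following known results.

**Concentration** [18]. If $f$ is $\lambda$-Lipschitz on $\mathrm U(d)$ in the Hilbert–Schmidt norm, then for Haar random $U$
$$\Pr[f\ge\mathbb Ef+x]\le e^{-c\,dx^2/\lambda^2}, \tag{A1}$$
with $c>0$ absolute.

**Normal form** [19]. An adaptive stabilizer protocol with classical output can be reproduced by coin tosses, adaptive measurements of independent commuting Pauli operators on its input, and classical processing. We call a deterministic strategy for such measurements a *tree*.

**Shadow tomography** [20]. The acceptance probabilities of $J$ two-outcome measurements on an $r$-qubit state can be estimated within $\varepsilon$ from $\mathrm{poly}(r,\log J,1/\varepsilon)$ copies.

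**Pseudorandomness** [21]. Quantum-secure one-way functions give pseudorandom functions and permutations secure against superposition queries, including inverse queries.

## Appendix B: Proof of Theorem 1

It remains to prove the design statement. Put $M=2^m$. We may assume $k^3\le M$. The *prefix* of an $n$-bit string is its first $m$ bits.

Introduce bosonic modes $a_{ij},b_{ij}$ for $i,j\in\{0,1\}^n$. We call $i$ the input label of a particle and $j$ its output label. All estimates below concern states with at most $k$ particles. On the query register and Fock space, define
$$L=d^{-1/2}\sum_{i,j}|j\rangle\langle i|\otimes a^\dagger_{ij},\qquad K=d^{-1/2}\sum_{i,j}|i\rangle\langle j|\otimes b^\dagger_{ij}.$$
By the commutation relations, $L^\dagger L-1$ is $d^{-1}$ times a sum of swaps, one for each $a$ particle. The same holds for $K$ and the $b$ particles. Thus
$$L^\dagger L=1+O(k/d),\qquad K^\dagger K=1+O(k/d). \tag{B1}$$
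Moreover,
$$LL^\dagger=\sum_{a\text{ particles}}\Phi_{\text{query, output}},\qquad KK^\dagger=\sum_{b\text{ particles}}\Phi_{\text{query, input}}. \tag{B2}$$

Following Ref. [10], define the ideal query
$$\mathcal O=L(1-KK^\dagger)+(1-LL^\dagger)K^\dagger.$$
If $L$ and $K$ were isometries, the two terms would have orthogonal ranges and $\mathcal O$ would be a contraction. Expanding $\mathcal O^\dagger\mathcal O$ with Eq. (B1) gives $\|\mathcal O\|\le1+O(k/d)$.

Call an occupation state $|r\rangle$ *good* if the input prefixes of all its particles are distinct, and so are the output prefixes. Define a map $J$ from Fock space to the square-integrable functions of $W$. It sends the other occupation states to zero. On a good state with $s$ particles,
$$J|r\rangle=N_s\prod_{a_{ij}\in r}W_{ji}\prod_{b_{ij}\in r}\overline{W_{ji}},\qquad N_s^2=(d/M)^s\,M(M-1)\cdots(M-s+1).$$

Let $\Pi_{\rm in}$ project onto the states in which the prefix of the query equals the input prefix of some particle. Define $\Pi_{\rm out}$ likewise with output prefixes.

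Finally, let $\Gamma$ act on each $a$ particle by $V_1$ on the input label and $V_2^T$ on the output label. On each $b$ particle it acts by the complex conjugates. Direct substitution gives
$$\Gamma L\Gamma^\dagger=V_2LV_1,\qquad\Gamma K\Gamma^\dagger=V_1^\dagger KV_2^\dagger. \tag{B3}$$

The theorem follows from two lemmas.

**Lemma 3.** The map $J$ is a contraction, $JKL=0$, and
$$\|(WJ-JL)\chi\|\le\|\Pi_{\rm in}\chi\|+\tfrac kM\|\chi\|,\qquad\|(W^\dagger J-JK)\chi\|\le\|\Pi_{\rm out}\chi\|+\tfrac kM\|\chi\|.$$

**Lemma 4.** If $V_1,V_2$ are drawn from unitary 2-designs and $\chi$ is fixed, then
$$\mathbb E\|\Pi_{\rm in}V_1\Gamma\chi\|^2\le\|K^\dagger\chi\|^2+\tfrac{4k}M\|\chi\|^2,\qquad\mathbb E\|\Pi_{\rm out}V_2^\dagger\Gamma\chi\|^2\le\|L^\dagger\chi\|^2+\tfrac{4k}M\|\chi\|^2.$$

**Proof of Lemma 3.** Take good states $r,r'$ and condition on $\pi$. The inner product of $Jr$ and $Jr'$ factorizes over input prefixes $y$.

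The random phase of $P_y$ makes a factor vanish if $y$ occurs in only one state, or in both with different species. In the remaining case both output prefixes must equal $\pi(y)$, and
$$\mathbb E\big[(P_y)_{x'x}\overline{(P_y)_{z'z}}\big]=\delta_{xz}\delta_{x'z'}M/d.$$
Hence the inner product vanishes unless $r=r'$. Averaging over $\pi$ gives $\|Jr\|=1$, so $J$ is a contraction. The operator $KL$ creates two particles with the same output label, so $JKL=0$.

Similarly $JL\Pi_{\rm in}=0$, while $\|WJ\Pi_{\rm in}\chi\|\le\|\Pi_{\rm in}\chi\|$. Now take a basis state $|i\rangle|r\rangle$ in the kernel of $\Pi_{\rm in}$. If $r$ is not good, both $WJ$ and $JL$ annihilate it. If $r$ is good, then
$$WJ|i\rangle|r\rangle=\sum_j|j\rangle\,W_{ji}\,Jr.$$
The terms in which $j$ repeats an output prefix vanish, because $\pi$ is injective. Comparing $N_s$ with $N_{s+1}$ in the other terms gives
$$JL|i\rangle|r\rangle=\sqrt{1-s/M}\;WJ|i\rangle|r\rangle.$$
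Since $1-\sqrt{1-s/M}\le k/M$, the first inequality follows. The second is the same argument with inputs and outputs exchanged. ∎

**Proof of Lemma 4.** We have $\Pi_{\rm in}\le\sum_p\Delta_p$, where $\Delta_p$ projects onto equal prefixes of the query and the input label of particle $p$. On these two registers, $\Delta_p$ has trace $d^2/M$.

For an $a$ particle, $\Delta_p$ is twirled by $V_1\otimes V_1$. The result is scalar on the symmetric and antisymmetric subspaces. Both have dimension at least $d^2/4$, so the result is at most $4/M$.

For a $b$ particle, the twirl is by $V_1\otimes V_1^*$. The result is scalar on the range of $\Phi$ and on its complement, so it is at most $\Phi+4/M$. Summing over particles and using Eq. (B2) proves the first inequality.

For the second, the query transforms by $V_2^\dagger$ and the output label of an $a$ particle by $(V_2^\dagger)^*$. The two species therefore exchange roles. ∎

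**Proof of the theorem.** Put $\tilde J=J\Gamma$. For a fixed $\psi$, set
$$\psi_1=(1-KK^\dagger)\psi,\qquad\psi_2=(1-LL^\dagger)K^\dagger\psi.$$
Then $\mathcal O\psi=L\psi_1+\psi_2$ and $\psi=\psi_1+K\psi_2+KLL^\dagger K^\dagger\psi$. By Eq. (B3), $\tilde JKL=0$, and
$$(U\tilde J-\tilde J\mathcal O)\psi=V_2(WJ-JL)V_1\Gamma\psi_1+UV_1^\dagger(JK-W^\dagger J)V_2^\dagger\Gamma\psi_2.$$
Equation (B1) shows that $K^\dagger\psi_1$ and $L^\dagger\psi_2$ have norm $O(k/d)\|\psi\|$. The two lemmas now give
$$\Big(\mathbb E_{V_1,V_2}\|(U\tilde J-\tilde J\mathcal O)\psi\|^2\Big)^{1/2}=O\big(\sqrt{k/M}\big)\|\psi\|. \tag{B4}$$

For a query to $U^\dagger$, exchange $L$ and $K$ in $\mathcal O$. For $U^*$ and $U^T$, also exchange $a$ and $b$ in the definitions of $L$ and $K$. The same argument, with $W,V_1,V_2$ conjugated where needed, gives Eq. (B4) for each query type with the same $\tilde J$.

Take a purified algorithm and run it with ideal queries from the Fock vacuum. Its intermediate states do not depend on $V_1,V_2$, and have norm at most $1+O(k^2/d)$. Call its final state $\psi_{\rm id}$.

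The map $\tilde J$ sends the vacuum to the constant function $1$. Telescoping Eq. (B4) therefore shows that the real final state is within $\varepsilon_0=O(k^{3/2}/\sqrt M)$ of $\tilde J\psi_{\rm id}$ in root mean square.

Let $\Lambda$ be the accepting projector and $p$ the real acceptance probability. Since $\tilde J$ is a contraction that does not act on the registers of the algorithm,
$$\sqrt p\le\|\Lambda\psi_{\rm id}\|+\varepsilon_0,\qquad\sqrt{1-p}\le\|(1-\Lambda)\psi_{\rm id}\|+\varepsilon_0.$$
Together with the bound on $\|\psi_{\rm id}\|$, these give $p=\|\Lambda\psi_{\rm id}\|^2+O(\varepsilon_0)$.

The same estimate holds when $V_1,V_2$ are Haar random, and then $U$ is Haar random. Comparing the two cases completes the proof. ∎

## Appendix C: Proof of Theorem 2

Put $N=dd_D$ and $\gamma=\eta^24^{-g}$. The hypothesis gives $d^2\gamma^2\ge c_0n$. The state on $RB'D$ is $\rho=\mathbb 1/N+\rho_0$, where
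$$\rho_0=\frac1N\sum_{P_D\ne\mathbb 1}P_D(U)^T\otimes P_D,\qquad\|\rho_0\|_2^2=\frac{d_D^2-1}N.$$

Let $|\xi_U\rangle$ be the normalized vectorization of $\rho_0$. It can be prepared with two queries. Start with an ancilla in the uniform superposition of the Bell states labelled by $P_D\neq\mathbb 1$. On half of an EPR state apply $U$, then $P_D$ controlled on the ancilla, then $U^\dagger$.

Let $j$ be the least integer with $2^j\ge32/\gamma$. For large $c_0$ we have $j\le n$. A tree $\mathcal T$ of depth $j$ on $RB'D$ has $2^j$ outcome projectors $\Pi$, each of rank $N/2^j$. Define the projector
$$Y_{\mathcal T}=\sum_\Pi\Pi\otimes\Pi^T,\qquad\operatorname{tr}Y_{\mathcal T}=2^{-j}N^2.$$
There are at most $e^{O(n/\gamma)}$ such trees.

**Lemma 5.** If $U$ has a stabilizer decoder with $\mathcal F\ge d_A^{-2}+\eta$, then $\|Y_{\mathcal T}\xi_U\|^2\ge\gamma$ for some $\mathcal T$.

**Lemma 6.** For Haar random $U$, with probability at least $0.99$, every $\mathcal T$ satisfies $\|Y_{\mathcal T}\xi_U\|^2\le\gamma/4$.

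**Proof of Lemma 5.** Apply a uniformly random Pauli operator $P$ to $R$. Decoding and then measuring $RR'$ in the Bell basis identifies $P$ with probability $\mathcal F$.

Put this protocol in normal form, fix its best coin tosses, and extend the tree until its leaves $|\phi\rangle$ form a basis. If $P_\phi$ is the guess at a leaf, then
$$\eta\le d_A^{-2}\sum_\phi\langle\phi|P_\phi\rho_0P_\phi|\phi\rangle\le d_A^{-2}\sqrt N\Big(\sum_{P}\sum_\phi\langle\phi|P\rho_0P|\phi\rangle^2\Big)^{1/2}.$$
Hence, for some $P$,
$$\sum_\phi\langle\phi|P\rho_0P|\phi\rangle^2\ge\eta^2d_A^2/N\ge\gamma\|\rho_0\|_2^2.$$

Conjugate the tree by this $P$ and cut it at depth $j$. The diagonal blocks of $\rho_0$ at depth $j$ contain all the diagonal entries in the last sum. Therefore
$$\|Y_{\mathcal T}\xi_U\|^2=\frac{\sum_\Pi\|\Pi\rho_0\Pi\|_2^2}{\|\rho_0\|_2^2}\ge\gamma.\qquad∎$$

**Proof of Lemma 6.** Conjugation by $U$ acts irreducibly on traceless operators. Schur's lemma gives
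$$\mathbb E|\xi_U\rangle\langle\xi_U|\le\frac{\mathbb 1}{(d^2-1)(d_D^2-1)}\le\frac{2}{N^2}\mathbb 1.$$
Thus $\mathbb E\|Y_{\mathcal T}\xi_U\|\le\sqrt\gamma/4$.

The map $U\mapsto\xi_U$ is $2/\sqrt d$-Lipschitz. By Eq. (A1), $\|Y_{\mathcal T}\xi_U\|$ exceeds $\sqrt\gamma/2$ with probability $e^{-\Omega(d^2\gamma)}$. Since $d^2\gamma\ge c_0n/\gamma$, the union bound over trees succeeds for large $c_0$. ∎

**Proof of the theorem.** Prepare $\psi=\xi_U^{\otimes s}$ with $s=\lfloor k/2\rfloor$. Let $\Lambda_{\mathcal T}$ project onto the event that at least $s\gamma/2$ copies pass $Y_{\mathcal T}$. Measure the observable $\Lambda=\sum_{\mathcal T}\Lambda_{\mathcal T}$, and accept if the result is at least $0.01$.

In the event of Lemma 6, the Chernoff bound gives
$$\langle\psi|\Lambda|\psi\rangle\le e^{O(n/\gamma)-s\gamma/12}\le10^{-4}$$
for large $c_0$. By Markov's inequality, a Haar random unitary is accepted with probability at most $0.02$.

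For a decodable $U$, take $\mathcal T$ from Lemma 5. The Chernoff bound gives $\|(1-\Lambda_{\mathcal T})\psi\|^2\le e^{-s\gamma/8}\le0.01$. If $\Pi_0$ is the rejecting projector, then
$$\|\Pi_0\Lambda_{\mathcal T}\|^2\le\|\Pi_0\Lambda\Pi_0\|\le0.01.$$
Hence $\|\Pi_0\psi\|\le0.2$, and $U$ is accepted with probability at least $0.96$. The ensemble is accepted with probability at least $0.48$, so the advantage exceeds $1/3$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Let $\Xi(U)$ be the average of $\sum_{P'}c_U(P_D,P')^4$ over nonidentity $P_D\in\mathbb P(D)$.

**Lemma 7.** If $U$ has a Clifford decoder with $\mathcal F\ge1/2$, then $\Xi(U)\ge16^{-g}/256$. The Haar average of $\Xi$ is $O(d^{-2})$.

*Proof.* Let $p$ be the distribution of $[E]_D$ in Lemma 1. Its Fourier coefficient at $P_D$ is $\hat p(P_D)=c_U(P_D,P_D(V))$. Lemma 1, Cauchy–Schwarz and Parseval give
$$\frac14\le\mathcal F-d_A^{-2}=d_A^{-2}\sum_u\Big(p\big(u\,[V\hat P(u)V^\dagger]_D\big)-d_D^{-2}\Big)\le d_A^{-1}\Big(\sum_{P_D\ne\mathbb 1}\hat p(P_D)^2\Big)^{1/2}.$$
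Here we used that each argument of $p$ occurs at most $d_A^2$ times in the sum. The average of $\hat p^2$ over nonidentity strings is thus at least $4^{-g}/16$, and convexity gives the first claim.

For Haar random $U$, the function $c_U(P_D,P')$ has mean zero and is $2/\sqrt d$-Lipschitz. By Eq. (A1), its fourth moment is $O(d^{-4})$. ∎

**Proof of Theorem 3.** Let $h$ in Eq. (3) be uniformly random. Its $2^m$ relevant values are within total variation distance $2^{2m}/2^{3m}$ of independent uniform strings. Since $\sigma$ is linear and onto, the resulting ensemble is within $2^{-m}$ of $\mathcal E_m$.

By Theorem 1 and $m=\omega(\log n)$, polynomially many queries distinguish it from Haar with negligible advantage.

Now replace $\pi$ and $h$ by pseudorandom permutations, and the unconstrained bits and phase of $P_y$ by a pseudorandom function, all with security parameter $n$. The key consists of their keys and $V_1,V_2$. Each of the four query types can be implemented efficiently with oracles for these primitives. The replacement is therefore undetectable in polynomial time.

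The decoder of Sec. V B now runs in polynomial time. Its failure bound is unchanged, because it concerns only $V_1,V_2$.

For the second statement, choose $P_D\ne\mathbb 1$ at random. Apply $P_D(U)$ to half of an EPR state and measure in the Bell basis. Two runs with the same $P_D$ agree with probability $\Xi(U)$. By Lemma 7, this four-query test has inverse-polynomial advantage when $g=O(\log n)$. ∎

**Proof of Corollary 1.** For item 1, Lemma 1 shows that $\mathcal F>1/2$ forces $P_A\mapsto[VP_AV^\dagger]_D$ to be injective. Its image then has $4^g$ cosets, and an optimal correction selects the most likely value of $[E]_D$ in each.

It thus suffices to consider $2^{O(n^2+n4^g)}$ decoders. Each fidelity is an acceptance probability on the state of $RB'D$, so shadow tomography estimates them all.

For items 2 and 3, first let $U$ be Haar random. The final state of a purified learner is a polynomial of degree at most $k$ in the entries of $U$ and $U^*$. It lies in a fixed subspace of dimension at most $(2d^2+1)^k$, with projector $\Pi$.

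If the measurement operator $\Lambda_{\mathcal D}$ leads to the output $\mathcal D$, that output has probability at most $\operatorname{tr}(\Lambda_{\mathcal D}\Pi)$ for every $U$. These numbers sum to $\operatorname{tr}\Pi$.

The fidelity of a fixed decoder has mean $d_A^{-2}$ and is $2/\sqrt d$-Lipschitz. By Eq. (A1), the learned decoder satisfies
$$\Pr[\mathcal F\ge d_A^{-2}+x]\le(2d^2+1)^ke^{-cd^2x^2/4}.$$
Hence $\mathbb E\mathcal F\le d_A^{-2}+O(\sqrt{kn}/d)$.

Learning a decoder and testing it once is an experiment with $k+1$ queries. Theorems 1 and 3 transfer the bound to the two ensembles. ∎

## Appendix E: Proof of Theorem 4

Here $W=\prod_{j=1}^te^{i\theta P_j}$, where the $P_j$ are independent uniform nonidentity strings with random signs. Choose
$$\tau=4\ln(4\pi k/\varepsilon),\qquad t=\lceil6k^4\tau^2/\varepsilon\rceil,\qquad\theta^2=\tau/t.$$

*Comparison with Brownian motion.—* Let $f(W)$ be the acceptance probability of a $k$-query algorithm, with the outer Clifford operators absorbed into the algorithm. Let $\partial_P$ be the derivative along $W\mapsto e^{ixP}W$. Each derivative inserts a unitary at one of $2k$ positions, so all derivatives of order four are bounded by $(2k)^4$.

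Put $\mathcal L=\frac12\mathbb E_P\partial_P^2$. Odd orders vanish on averaging over the sign of $P$, and Taylor's theorem gives
$$\big\|\mathbb E_Pe^{\theta\partial_P}f-e^{\theta^2\mathcal L}f\big\|_\infty\le\big(\tfrac1{24}+\tfrac18\big)(2k\theta)^4\le3k^4\theta^4.$$
Both operators average translates of $f$, so they preserve the class of acceptance probabilities. We may therefore replace the $t$ steps one at a time. With total error $3k^4\tau^2/t\le\varepsilon/2$, the operator $W$ becomes the Brownian motion generated by $\mathcal L$ at time $\tau$.

*Comparison with Haar.—* A global phase does not affect $f$. Adding a Brownian phase gives Brownian motion on $\mathrm U(d)$. At positive times its eigenphases never collide, and they satisfy Dyson's equation [22]
$$\mathrm d\lambda_i=\sqrt v\,\mathrm dB_i+\frac v2\sum_{j\ne i}\cot\frac{\lambda_i-\lambda_j}2\,\mathrm d\tau,\qquad v=\frac d{d^2-1}.$$
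Lift them so that $\lambda_1<\dots<\lambda_d<\lambda_1+2\pi$.

From an arbitrarily small positive time, run a second ordered solution $\lambda'$ with the same noise, started from the stationary Haar distribution. Put $\Delta_i=\lambda_i-\lambda_i'$. The mean value theorem gives
$$\dot\Delta_i=-\frac v2\sum_{j\neq i}\kappa_{ij}(\Delta_i-\Delta_j),\qquad\kappa_{ij}\ge\tfrac12.$$
Subtract the equations at a largest and a smallest coordinate. This shows that $\max_i\Delta_i-\min_i\Delta_i$ decays at rate at least $vd/4\ge1/4$. It starts below $2\pi$.

Both matrix distributions are invariant under conjugation, so we may give them the same Haar random eigenbasis. Up to a global phase, they are then within $\pi e^{-\tau/4}$ in operator norm. This changes $f$ by at most $2\pi ke^{-\tau/4}=\varepsilon/2$.

*Decoding.—* Expand
$$W=\sum_{x\in\{0,1\}^t}(\cos\theta)^{t-|x|}(i\sin\theta)^{|x|}\prod_jP_j^{x_j}.$$
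Let $S$ contain the strings with $|x|\le r:=\lceil6\tau\rceil$, so that $|S|\le(t+1)^r$.

The weight $\mu$ outside $S$ is at most the normalized squared Hilbert–Schmidt norm of the terms with $|x|>r$. Cross terms vanish on averaging over signs. Therefore
$$\mathbb E\mu\le\Pr[\mathrm{Bin}(t,\sin^2\theta)>r]\le2^{-r}\le\varepsilon/2.$$
Lemma 2 completes the proof, since $r\log(t+1)=O(\log^2(k/\varepsilon))$. ∎

## Appendix F: Proof of Theorem 5

Optimality follows from Lemma 7, which gives $16^{-g}/512\le\mathbb E\,\Xi=O(d^{-2})$.

*The gate.—* Let $q$ be even, and let $\gamma_1,\dots,\gamma_q$ be independent, pairwise anticommuting Pauli strings on $q/2$ qubits. Then $G=q^{-1/2}\sum_i\gamma_i$ is unitary. If $\gamma_iP=s_iP\gamma_i$, then
$$GPG=\frac Pq\Big(\sum_is_i+\sum_{i<j}(s_i-s_j)\gamma_i\gamma_j\Big).$$
For uniform $P$, the signs $s_i$ are independent and uniform. Hence
$$f:=d^{-2}\sum_{P,P'}c_G(P,P')^4=\frac{3q^2-2q+4q(q-1)}{q^4}\le\frac7{q^2}.$$

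Let $t$ be the least positive integer with $tf^t\le d^{-2}/n$. Then $t\log(1/f)=2n+O(\log n)$. For a sufficiently large constant $q$, and large $n$, this gives $t\log q\le(1+\delta)n$. The operator $W$ contains at most $q^t$ strings, so Lemma 2 proves item 2.

*The fourth moment.—* Constants below may depend on $q$. Let $T_\sigma$ permute four copies of the system, and let $Q=d^{-2}\sum_PP^{\otimes4}$. We use the following facts [23].

- $Q$ is a projector of rank $d^2$ that commutes with every $T_\sigma$.
- $QT_\sigma=Q$ when $\sigma$ is a double transposition.
- The fourfold Clifford commutant is spanned by the operators $T_\sigma$ and $QT_\sigma$.

Let $\mathcal M_{\rm Cl},\mathcal M_{\rm H},\mathcal M_t$ be the fourfold twirls over Clifford, Haar and doped circuits. Put $\Theta=\mathcal M_{\rm Cl}-\mathcal M_{\rm H}$, and let $\mathcal G$ be conjugation by $G^{\otimes4}$. Then
$$\mathcal M_t-\mathcal M_{\rm H}=(\Theta\mathcal G\Theta)^t.$$
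The map $\Theta$ is the orthogonal projection onto the span of the six operators
$$X_\sigma=d^{-1}\big(Q-\mathcal M_{\rm H}(Q)\big)T_\sigma,\qquad\sigma\in S_3.$$

Every Young projector has rank $\Omega(d^4)$. Thus $\mathcal M_{\rm H}(Q)$ is a combination of permutations with coefficients $O(d^{-2})$. With $\omega=\sigma^{-1}\sigma'$, it follows that
$$\langle X_\sigma,\mathcal GX_{\sigma'}\rangle=d^{-6}\sum_{P,P'}\operatorname{tr}\big[T_\omega(P'GPG)^{\otimes4}\big]+O(d^{-2}).$$

For $\omega$ the identity, the main term is $f$. For a transposition it is at most $d^{-3}\sum c_G^2=1/d$ in modulus. For a 3-cycle it is at most $d^{-4}\sum|c_G|\le1/d$.

The same calculation with $G=\mathbb 1$ shows that the $X_\sigma$ are orthonormal up to $O(1/d)$. Hence $\Theta\mathcal G\Theta=f\Theta+O(1/d)$, and for all operators $Y,Z$,
$$\langle Y,(\mathcal M_t-\mathcal M_{\rm H})Z\rangle=f^t\Big[\sum_\sigma\langle Y,X_\sigma\rangle\langle X_\sigma,Z\rangle+O(t/d)\,\|\Theta Y\|_2\|\Theta Z\|_2\Big]. \tag{F1}$$

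For $P\ne\mathbb 1$ we have $QP^{\otimes4}=Q$, which gives $\|\Theta(P^{\otimes4})\|_2=O(d)$. By Eq. (F1), $\mathbb E\,c_U(P,P')^4$ differs from its Haar value by $O(f^td^{-2})=o(d^{-4})$.

*The OTOC.—* Let $Z$ be a tensor product of four nonidentity strings that are not all equal. Expanding $Q$ shows that $|\operatorname{tr}(QT_\sigma Z)|$ is zero for the identity, at most $1$ for a 3-cycle, and at most $d$ for a transposition. Up to double transpositions these cases exhaust $S_4$.

Also $|\operatorname{tr}(T_\sigma Z)|\le d^2$, because a fixed point makes the trace vanish. Therefore $\langle X_\sigma,Z\rangle$ is $O(1)$ for odd $\sigma$ and $O(1/d)$ for even $\sigma$.

The average of $\mathrm{OTOC}_8$ is $d^{-1}\langle Y,\mathcal M_tZ\rangle$, where
$$Z=P_2\otimes P_4\otimes P_4\otimes P_2,\qquad Y^\dagger=T_\zeta(P_1\otimes P_3\otimes P_1\otimes P_3),$$
and $\zeta$ is a 4-cycle. Since $\zeta$ is odd, the parities are reversed for $Y$. Each product in Eq. (F1) is therefore $O(1/d)$, and both projected norms are $O(1)$.

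The deviation from the Haar value is $O(tf^td^{-2})=o(d^{-4})$, which proves item 1. ∎
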